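\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{setting}{Setting}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\title{A short proof for fast robust regression with subgaussian rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depersin showed that linear regression with known covariance can be solved at the subgaussian rate, in at most nearly quadratic time, when the data are heavy-tailed and partly chosen by an adversary. We give a short, self-contained proof of this theorem. It rests on two lemmas. The first controls the block gradients at all parameter values through one Gaussian change of measure. The second shows that an explicit reweighting rule, applied a fixed number of times, finds their center. The proof needs no VC theory, minimax theorem, regret bound or rounding procedure. The algorithm is deterministic, computes no eigenvector and does not search for a step size.
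\end{abstract}

\section{Introduction}

In linear regression we observe $N$ copies of a pair $(X,Y)\in\R^d\times\R$ and want to estimate a minimizer $\beta^*$ of the risk
\[
\ell(\beta)=\E(Y-\ip{\beta,X})^2 .
\]
For Gaussian data with unit noise, least squares has excess risk of order $(d+\log(1/\delta))/N$ with probability $1-\delta$. This is the \emph{subgaussian rate}. Least squares loses it under heavy tails, and a single corrupted observation can make its error arbitrarily large.

Other estimators keep this rate under weak moment assumptions \cite{AC,LMreg}, but they come with no efficient algorithm. Polynomial time was first reached through the sum-of-squares hierarchy \cite{CHKRT}. Depersin \cite{D} then gave a fast spectral algorithm for the case where $\Sigma=\E XX^T$ is known. It needs only an $L_4$--$L_2$ norm equivalence and a sample size linear in $d$, and it allows outliers and noise that depends on $X$. Other efficient methods \cite{CAT,JLST,ORT22,PJL} cover related settings, including unknown $\Sigma$. For heavy-tailed covariates, their conditions on the sample size carry extra logarithmic factors.

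The proof in \cite{D} relies on several substantial results. Its stochastic part derives three uniform bounds from a VC-dimension lemma \cite{DVC} and from Warren's theorem on sign patterns of polynomials. Its algorithmic part runs a binary search over the furthest hyperplane routine of \cite{LLVZ}, which combines multiplicative weights, Bregman projections, the power method and randomized rounding. For mean estimation, Hopkins, Li and Zhang \cite{HLZ} found a simpler alternative to that routine (see also \cite{DKP}). It uses a duality theorem, a regret bound and a known bound on the scale of the data. To apply it to regression one would still need the uniform stochastic bounds.

We prove the main theorem of \cite{D} without any of these tools. Write $\norm{u}_\Sigma^2=\ip{u,\Sigma u}$, $\xi=Y-\ip{\beta^*,X}$ and $\sigma^2=\sup_{\norm{u}_\Sigma\le1}\E(\xi^2\ip{u,X}^2)$. Let $|\cO|$ be the number of outliers. The assumptions are those of \cite{D} and are recalled in Setting~\ref{setting}.

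\begin{theorem}\label{thm:main}
There is a universal constant $B$ with the following property. Let $\delta\in(0,1)$, and let $N,K,T$ be integers with
\[
N\ge K\ge B\big(\lfloor\log(1/\delta)\rfloor\vee d\vee|\cO|\big),
\qquad T\ge\log_2\big(2+\norm{\beta^*}_\Sigma/\sigma\big).
\]
Given the data, $\Sigma$, $K$ and $T$, a deterministic algorithm computes in time $O\big((Nd+Kd^2\log^3K)\,T\big)$ a vector $\hat\beta$ that satisfies, with probability at least $1-\delta$,
\[
\ell(\hat\beta)-\ell(\beta^*)\le 8\,\frac{\sigma^2K}{N}.
\]
\end{theorem}

This is \cite[Theorem 1]{D}, with $Kd^2$ in place of the larger term $K^2d$ in the running time. The number $T$ of descent steps is an input in \cite{D} as well. It is written there as $\log\norm{\beta^*}_\Sigma$, which leaves the unit of the responses implicit. The proof in \cite{D} contracts the error by a constant factor per step, from $\norm{\beta^*}_\Sigma$ down to order $\sigma\sqrt{K/N}$, so up to a constant it uses at least as many steps as we do.

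The proof uses two tools.
\begin{itemize}
\item \textbf{Gaussian smoothing.} This is the PAC-Bayesian method of Audibert and Catoni \cite{AC}, in the bilinear form of Catoni and Giulini \cite{CG}. It has been applied to truncated quadratic forms in \cite{AZ,O,OR}. We place a trace-one matrix in the covariance of the smoothing distribution. One inequality then gives uniformity over all such matrices and over all $\beta$. For mean estimation, the recent work \cite{ORT26} also avoids rounding, through counting and truncation processes.

\item \textbf{Filtering with matrix powers.} Filtering goes back to \cite{DKKLMS}, and soft versions of it to \cite{SCV}. Scores built from a power of the covariance matrix, with the trace of such a power as potential, come from \cite[Section 2.3]{DKKLT} and \cite{DKPP}. What we add is a fixed-step update $w\mapsto w/(1+\text{score})$, for which the removed weight is easy to bound from both sides. The algorithm then needs no threshold and no knowledge of the scale. The analysis needs no fixed set of inliers, so the duality argument that would construct one disappears.
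\end{itemize}

Section~\ref{sec:stoch} states the assumptions and the stochastic lemma. Section~\ref{sec:algo} gives the algorithm and deduces Theorem~\ref{thm:main} from the two lemmas. After a short conclusion, both lemmas are proved in Section~\ref{sec:proofs}.

\section{Assumptions and a preliminary stochastic result}\label{sec:stoch}

\subsection{Assumptions}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{x}_Q^2=\ip{x,Qx}$ for a positive semidefinite matrix $Q$, and $a\wedge b=\min(a,b)$. Running times count operations on real numbers.

\begin{setting}\label{setting}
The pairs $(X_i,Y_i)_{i\le N}$ are independent copies of a square integrable pair $(X,Y)$, and:
\begin{enumerate}
\item the matrix $\Sigma=\E XX^T$ is known;
\item $\sigma<\infty$;
\item $(\E\ip{u,X}^4)^{1/2}\le\gamma\,\E\ip{u,X}^2$ for all $u\in\R^d$, where $\gamma\ge1$ is a universal constant.
\end{enumerate}
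We observe pairs $(\tilde X_i,\tilde Y_i)_{i\le N}$ that equal $(X_i,Y_i)$ for all $i$ outside a set $\cO$. This set and the values observed on it may depend on the sample in any way. The symbol $|\cO|$ stands for a deterministic bound on its size.
\end{setting}

Only the inequality $\E(\xi^2\ip{u,X}^2)\le\sigma^2\norm{u}_\Sigma^2$ is used, so in the noiseless case $\sigma$ may be taken to be any positive number. Since $\beta^*$ minimizes $\ell$, we have $\E(\xi X)=0$, and therefore $\ell(\beta)-\ell(\beta^*)=\norm{\beta-\beta^*}_\Sigma^2$.

Gram--Schmidt gives, in time $O(d^3)$, a matrix $W$ with $\operatorname{rank}\Sigma$ rows such that $W\Sigma W^T=I$. Replacing $X$ by $WX$ leaves the linear predictors, $\sigma$, $\gamma$ and $\norm{\beta^*}_\Sigma$ unchanged. An estimate $\beta$ for the new problem gives the estimate $W^T\beta$ for the old one. \textbf{From now on we therefore assume $\Sigma=I$.} The cost of applying $W$ is counted in the proof of Theorem~\ref{thm:descent}.

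\subsection{A bound on one stochastic process}

Fix $K\le N$ disjoint blocks $B_1,\dots,B_K\subset\{1,\dots,N\}$, each of size $m=\lfloor N/K\rfloor$. As in \cite{D}, we work with the gradients of the loss on these blocks. A gradient step from $\beta$ on block $k$ leads to the point
\[
z_k(\beta)=\beta+\frac1m\sum_{i\in B_k}\big(\tilde Y_i-\ip{\beta,\tilde X_i}\big)\tilde X_i .
\]
Without contamination, this point has expectation $\beta^*$ for every $\beta$. We measure the spread of the $K$ points as follows.

\begin{definition}
Let $\rho>0$. Points $z_1,\dots,z_K\in\R^d$ are \emph{$\rho$-clustered around $\mu$} if
\begin{equation}\label{eq:cluster}
\frac1K\sum_{k=1}^K\Big(1\wedge\norm{z_k-\mu}_Q^2\Big)\le\frac1{200}
\qquad\text{for all } Q\succeq0 \text{ with } \Tr Q\le\rho^{-2}.
\end{equation}
\end{definition}

This is a variant of the median-of-means condition of Lugosi and Mendelson \cite{LMmean}, in the matrix form used in \cite{DL,HLZ}.

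\begin{lemma}\label{lem:stoch}
If $K\ge2400\,(d+|\cO|+\log(1/\delta))$, then the following event $\cE$ has probability at least $1-\delta$. For every $\beta\in\R^d$, the points $z_1(\beta),\dots,z_K(\beta)$ are $\rho(\beta)$-clustered around $\beta^*$, where
\[
\rho(\beta)=160\sqrt{\frac{\sigma^2+\gamma^2\norm{\beta-\beta^*}^2}{m}} .
\]
\end{lemma}

No other probabilistic statement is needed.

\section{Analysis of the algorithm}\label{sec:algo}

The outer loop is a robust gradient descent, as in \cite{D,PSBR}. Each iterate is a robust center of the $K$ points proposed by the blocks.

\medskip
\begin{algorithm}[H]
\Input{the data, a number of blocks $K$ and a number of steps $T$}
\Output{an estimate of $\beta^*$}
$\beta_0=0$\;
\For{$s=0,\dots,T-1$}{
$\beta_{s+1}=\texttt{Center}\big(z_1(\beta_s),\dots,z_K(\beta_s)\big)$\;
}
\Return $\beta_T$
\caption{Descent}\label{alg:descent}
\end{algorithm}
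\medskip

\begin{theorem}\label{thm:descent}
Let $K$ be as in Lemma~\ref{lem:stoch} and suppose that $m\ge(640\gamma)^2$. On the event $\cE$, for every $T\ge1$,
\[
\norm{\beta_T-\beta^*}\le\frac{640}{\sqrt m}\big(\sigma+2^{-T}\gamma\norm{\beta^*}\big).
\]
Each step of Algorithm~\ref{alg:descent} takes time $O(Nd+Kd^2\log^3K)$.
\end{theorem}

The routine \texttt{Center} first discards the points that are farthest from a crude center. It then lowers the weights of the points that lie far out in directions of large variance. A high power of the covariance matrix selects all these directions at once.

\medskip
\begin{algorithm}[H]
\Input{$z_1,\dots,z_K\in\R^d$}
\Output{a weighted mean of the points}
$p=\lfloor\log_2d\rfloor+2$ and $L=p^2$\;
let $c$ be a coordinatewise median of $z_1,\dots,z_K$\;
set $w_k^0=1$ for the $\lceil3K/4\rceil$ points nearest to $c$, and $w_k^0=0$ for the others\;
\For{$t=0,\dots,L$}{
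$\bar z_t=\sum_kw_k^tz_k\big/\sum_kw_k^t$\;
$A_t=\frac1K\sum_kw_k^t(z_k-\bar z_t)(z_k-\bar z_t)^T$\;
$Q_t=A_t^{p-1}\big/\big(4L\Tr A_t^p\big)$, or $Q_t=0$ if $A_t=0$\;
$w_k^{t+1}=w_k^t\big/\big(1+\norm{z_k-\bar z_t}_{Q_t}^2\big)$ for all $k$\;
}
\Return $\bar z_L$
\caption{\texttt{Center}}\label{alg:center}
\end{algorithm}
\medskip

\begin{lemma}\label{lem:center}
If $z_1,\dots,z_K$ are $\rho$-clustered around $\mu$, then the output of Algorithm~\ref{alg:center} satisfies $\norm{\bar z_L-\mu}\le2\rho$.
\end{lemma}

The radius $\rho$ is not an input of \texttt{Center}. This matters because $\rho(\beta_s)$ is unknown and changes along the descent.

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Put $e_s=\norm{\beta_s-\beta^*}$, $r=320\sigma/\sqrt m$ and $q=320\gamma/\sqrt m\le1/2$. On $\cE$, Lemma~\ref{lem:center} gives
\begin{equation}\label{eq:rec}
e_{s+1}\le2\rho(\beta_s)\le r+qe_s .
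\end{equation}
Hence $e_T\le2r+q^Te_0\le2r+2^{1-T}q\norm{\beta^*}$, which is the claimed bound.

In the original coordinates, $z_k(\beta)=\beta+\frac1mW\sum_{i\in B_k}(\tilde Y_i-\ip{W^T\beta,\tilde X_i})\tilde X_i$. The matrix $W$ is applied once per block, so the $K$ points cost $O(Nd+Kd^2)$. In \texttt{Center}, the initialization costs $O(Kd\log K)$, and each of the $p^2+1$ rounds costs $O(Kd^2+pd^3)$. The time bound follows since $d\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b=\lceil(640\gamma)^2\rceil$ and $B=9600\,b$. We run Algorithm~\ref{alg:descent} with $K'=\lfloor K/b\rfloor$ blocks, which keeps the blocks large even when $N=K$. We have
\[
K'\ge9600\big(\lfloor\log(1/\delta)\rfloor\vee d\vee|\cO|\big)\ge2400\big(d+|\cO|+\log(1/\delta)\big),
\]
and the block size satisfies $m\ge\lfloor bN/K\rfloor\ge b\vee\frac{bN}{2K}$. So Lemma~\ref{lem:stoch} and Theorem~\ref{thm:descent} apply, and the latter gives the running time. Since $2^{-T}\norm{\beta^*}\le\sigma$ and $\gamma\ge1$, with probability at least $1-\delta$,
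\[
\ell(\beta_T)-\ell(\beta^*)=\norm{\beta_T-\beta^*}^2\le\frac{640^2(2\gamma\sigma)^2}{m}\le\frac{4b\sigma^2}{m}\le8\,\frac{\sigma^2K}{N}.\qedhere
\]
\end{proof}

\begin{remark}
The iterates use neither $\sigma$ nor $\norm{\beta^*}$. These quantities only determine when one may stop. If $\sigma$ is known, $T$ can be read off the first iterate. Indeed, \eqref{eq:rec} gives $e_1\le(\sigma+\norm{\beta^*})/2$, so $\norm{\beta^*}\le2\norm{\beta_1}+\sigma\le3\norm{\beta^*}+2\sigma$. On $\cE$, the choice $T=\lceil\log_2(3+2\norm{\beta_1}/\sigma)\rceil$ is therefore valid and of the right order.
\end{remark}

\section{Conclusion}

The single condition \eqref{eq:cluster} links the two halves of the proof. It follows directly from a second moment bound, and it is exactly what the analysis of the reweighting uses. Because the algorithm is deterministic, there are no failure probabilities to track along the descent.

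The main limitations are those of \cite{D}: the matrix $\Sigma$ and a bound on the number of outliers must be known, and the number of steps grows with $\norm{\beta^*}_\Sigma/\sigma$. The constants were chosen to be easy to check and are far from sharp. We have not tested the algorithm numerically.

\section{Proofs}\label{sec:proofs}

\subsection{Stochastic proof}

\begin{proof}[Proof of Lemma~\ref{lem:stoch}]
\emph{Step 1: one matrix per block.} From the uncorrupted sample, form the independent $d\times(1+d)$ matrices
\[
M_k=\frac1{160\sqrt m}\sum_{i\in B_k}\left[\ \frac{\xi_iX_i}{\sigma}\ \middle|\ \frac{X_iX_i^T-I}{\gamma}\ \right],
\qquad \xi_i=Y_i-\ip{\beta^*,X_i}.
\]
Let $v_\beta\in\R^{1+d}$ be the unit vector in the direction of $(\sigma,\gamma(\beta^*-\beta))$. If $B_k$ contains no outlier, then
\begin{equation}\label{eq:lin}
z_k(\beta)-\beta^*=\frac1m\sum_{i\in B_k}\Big(\xi_iX_i+(X_iX_i^T-I)(\beta^*-\beta)\Big)=\rho(\beta)\,M_kv_\beta .
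\end{equation}
Fix $\theta\in\R^d$ and $\phi=(\phi_0,\phi')\in\R\times\R^d$. The variables
\[
\phi_0\,\xi\ip{\theta,X}/\sigma
\qquad\text{and}\qquad
\big(\ip{\theta,X}\ip{\phi',X}-\ip{\theta,\phi'}\big)/\gamma
\]
are centered. By Setting~\ref{setting} and Cauchy--Schwarz, their $L_2$ norms are at most $\norm\theta|\phi_0|$ and $\norm\theta\norm{\phi'}$. Summing variances over the block gives
\[
\E\ip{\theta,M_k\phi}^2\le\kappa\norm\theta^2\norm\phi^2,\qquad\text{where }\kappa=\frac{2}{160^2}=\frac1{12800}.
\]

\emph{Step 2: change of measure.} Set
\[
G(\theta,\phi)=\sum_{k=1}^K\big(1\wedge\ip{\theta,M_k\phi}^2\big)-2\kappa K\norm\theta^2\norm\phi^2 .
\]
Any random variable $U\in[0,1]$ satisfies $\E e^U\le1+2\E U\le e^{2\E U}$. By independence, $\E e^{G(\theta,\phi)}\le1$ for every $(\theta,\phi)$. Let $\pi=\cN(0,I/d)\otimes\cN(0,I/(d+1))$. By Fubini's theorem and Markov's inequality, $\int e^G\,d\pi\le1/\delta$ with probability at least $1-\delta$. We show that this event implies $\cE$.

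Take any $Q\succeq0$ with $\Tr Q\le1$ and any unit vector $v\in\R^{1+d}$, and let
\[
\nu=\cN(0,Q+I/d)\otimes\cN(v,I/(d+1)).
\]
Then $\int\norm\theta^2\norm\phi^2\,d\nu=2(\Tr Q+1)\le4$. The formula for the relative entropy between Gaussians gives
\[
\KL(\nu,\pi)=\frac{d\Tr Q-\log\det(I+d\,Q)}2+\frac{d+1}2\le\frac{3d}2 .
\]
By Jensen's inequality, $\int G\,d\nu-\KL(\nu,\pi)=\int\log\big(e^G\frac{d\pi}{d\nu}\big)d\nu\le\log\int e^G\,d\pi$. Hence
\begin{equation}\label{eq:pac}
\sum_{k=1}^K\int\big(1\wedge\ip{\theta,M_k\phi}^2\big)\,d\nu\le8\kappa K+\frac{3d}2+\log(1/\delta).
\end{equation}

\emph{Step 3: smoothing loses at most a factor $4$.} Under $\nu$, the vectors $\phi$ and $2v-\phi$ have the same law, and their average is $v$. By the triangle inequality, $\norm{M_k\phi}_Q\ge\norm{M_kv}_Q$ with $\nu$-probability at least $1/2$. Given such a $\phi$, the variable $\ip{\theta,M_k\phi}$ is a centered Gaussian with variance at least $\norm{M_kv}_Q^2$. For a standard Gaussian $g$ and $x\ge0$,
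\[
\E(1\wedge xg^2)\ge(1\wedge x)\,\E(1\wedge g^2)\ge\tfrac12(1\wedge x),
\]
since $\E(1\wedge g^2)=1-2f(1)>1/2$, where $f$ is the standard normal density. So the $k$-th integral in \eqref{eq:pac} is at least $\frac14(1\wedge\norm{M_kv}_Q^2)$. Using $32\kappa=1/400$ and the assumption on $K$, we get
\[
\sum_{k=1}^K\big(1\wedge\norm{M_kv}_Q^2\big)\le\frac K{400}+6d+4\log(1/\delta)\le\frac K{200}-|\cO| .
\]
This holds for all such $Q$ and $v$ simultaneously. Given $\beta$ and $Q'\succeq0$ with $\Tr Q'\le\rho(\beta)^{-2}$, take $v=v_\beta$ and $Q=\rho(\beta)^2Q'$. By \eqref{eq:lin}, the blocks without outliers contribute at most $K/200-|\cO|$ to $\sum_k(1\wedge\norm{z_k(\beta)-\beta^*}_{Q'}^2)$. There are at most $|\cO|$ other blocks, and each contributes at most $1$.
\end{proof}

\subsection{Algorithmic proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Taking $Q=uu^T/\rho^2$ for a unit vector $u$, and then $Q=I/(d\rho^2)$, in \eqref{eq:cluster} gives
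\begin{equation}\label{eq:count}
\#\{k:|\ip{u,z_k-\mu}|>\rho\}\le\frac K{200},
\qquad
\#\{k:\norm{z_k-\mu}>\sqrt d\,\rho\}\le\frac K{200}.
\end{equation}
Let $a_t=(\Tr A_t^p)^{1/p}$, so that $\norm{A_t}_{\mathrm{op}}\le a_t\le\Tr A_t$. Let $\Delta_t=\frac1K\sum_k(w_k^t-w_k^{t+1})$ be the weight removed in round $t$. All weights lie in $[0,1]$, and $d^{1/p}\le2$ by the choice of $p$.

\emph{Step 1: the weight removed in one round.} The update can be rewritten as
\begin{equation}\label{eq:update}
w_k^t-w_k^{t+1}=w_k^{t+1}\norm{z_k-\bar z_t}_{Q_t}^2 .
\end{equation}
Thus $\Delta_t=\Tr(Q_tS_t)$, where $S_t=\frac1K\sum_kw_k^{t+1}(z_k-\bar z_t)(z_k-\bar z_t)^T$. We have $A_{t+1}\preceq S_t\preceq A_t$, because second moments are smallest about the mean and because the weights decrease. In particular $a_{t+1}\le a_t$ and $\Delta_t\le\Tr(Q_tA_t)\le1/(4L)$. It follows that
\begin{equation}\label{eq:mass}
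\frac1K\sum_kw_k^t\ge\frac34-\frac14=\frac12\qquad\text{for all }t\le L .
\end{equation}
If $u$ is a unit eigenvector of $A_{t+1}$ with eigenvalue $\lambda$, Jensen's inequality gives $\ip{u,A_t^{p-1}u}\ge\ip{u,A_tu}^{p-1}\ge\lambda^{p-1}$. Multiplying by $\lambda$ and summing over an eigenbasis gives $\Tr(A_t^{p-1}A_{t+1})\ge\Tr A_{t+1}^p$, an inequality that appears in \cite[Lemma 7]{JLT}. So whenever $a_t>0$,
\begin{equation}\label{eq:lower}
\Delta_t\ge\Tr(Q_tA_{t+1})\ge\frac1{4L}\Big(\frac{a_{t+1}}{a_t}\Big)^p .
\end{equation}

\emph{Step 2: a small covariance certifies the mean.} We use the standard argument of the filtering literature to show that
\begin{equation}\label{eq:cert}
\norm{\bar z_t-\mu}\le\rho+\sqrt{a_t}/6\qquad\text{for all }t\le L .
\end{equation}
We may assume that $D=\norm{\bar z_t-\mu}>\rho$. Let $u=(\bar z_t-\mu)/D$ and $J=\{k:\ip{u,z_k-\mu}>\rho\}$. For $k\notin J$ we have $\ip{u,\bar z_t-z_k}\ge D-\rho$. By \eqref{eq:count}, \eqref{eq:mass}, the definition of $\bar z_t$ and Cauchy--Schwarz,
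\[
\Big(\frac12-\frac1{200}\Big)(D-\rho)
\le\frac1K\sum_{k\notin J}w_k^t\ip{u,\bar z_t-z_k}
=\frac1K\sum_{k\in J}w_k^t\ip{u,z_k-\bar z_t}
\le\sqrt{\frac{a_t}{200}},
\]
which implies \eqref{eq:cert}.

By \eqref{eq:cert}, it is enough to prove that $a_L\le36\rho^2$. Suppose not, so that $a_t\ge a_L>36\rho^2$ for all $t\le L$. We reach a contradiction by bounding the total removed weight from both sides.

\emph{Step 3: at least $1/8$ is removed.} By the first bound in \eqref{eq:count}, each coordinate of $c-\mu$ lies in $[-\rho,\rho]$. By the second, all but $K/200$ points are then within $2\sqrt d\,\rho$ of $c$. This includes all points with $w_k^0=1$, so
\[
a_0\le\Tr A_0\le\frac1K\sum_kw_k^0\norm{z_k-c}^2\le4d\rho^2\le d\,a_L .
\]
By \eqref{eq:lower}, the inequality of arithmetic and geometric means, and $L=p^2$,
\[
\sum_{t<L}\Delta_t\ge\frac14\Big(\frac{a_L}{a_0}\Big)^{p/L}\ge\frac14\,d^{-1/p}\ge\frac18 .
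\]

\emph{Step 4: less than $1/8$ is removed.} H\"older's inequality gives $\Tr A_t^{p-1}\le d^{1/p}a_t^{p-1}$, so $\Tr Q_t\le1/(2La_t)$. The matrix $Q=2\sum_{t<L}Q_t$ therefore satisfies $\Tr Q\le1/a_L\le\rho^{-2}$. Also, \eqref{eq:cert} and $\rho<\sqrt{a_t}/6$ give $\norm{\bar z_t-\mu}^2\le a_t/9$. By \eqref{eq:update}, for every $k$,
\[
w_k^0-w_k^L\le\sum_{t<L}\norm{z_k-\bar z_t}_{Q_t}^2
\le\norm{z_k-\mu}_Q^2+2\sum_{t<L}\norm{\bar z_t-\mu}^2\Tr Q_t
\le\norm{z_k-\mu}_Q^2+\frac19 .
\]
The left side is also at most $1$. Averaging over $k$ and applying \eqref{eq:cluster} to this $Q$, we obtain
\[
\sum_{t<L}\Delta_t\le\frac1K\sum_{k=1}^K\Big(1\wedge\norm{z_k-\mu}_Q^2\Big)+\frac19\le\frac1{200}+\frac19<\frac18 .
\]
This contradicts Step 3.
\end{proof}

\end{document}
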